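# Debiasing Evaluations under Gaussian Bias and Noise: Minimax Rates from Three Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Students' ratings of a course depend on the grades they receive. Wang, Stelmakh, Wei and Shah model this effect as a bias that obeys a known partial ordering. They prove consistency for special orderings when either the bias or the noise is absent, and they ask for sharp rates when both are present. We obtain these rates in their Gaussian model, with both variances unknown, for $d$ courses that each have between $n$ and $2n$ students. Our estimator matches three moments and has no tuning parameter. For fixed $d$, we determine the minimax risk of every partial ordering up to a constant, and the estimator attains it. When $n$ exceeds a universal polynomial in $L=\log(2d)$, we also determine the worst case over orderings and class sizes, up to universal constants. For total variance at most one, it is $L/\sqrt n+(L^4/(dn))^{1/3}$.

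## 1 Introduction

People who rate an item have often been judged by it first. In teaching evaluation, students rate the instructor who graded them, and generous grades raise the ratings (Johnson, 2003). In peer review, authors rate their reviews, and their satisfaction follows the decision on the paper (Weber et al., 2002). Averaging such ratings penalizes strict instructors and reviewers.

Wang, Stelmakh, Wei and Shah (2021, 2024) use the known outcomes to place a partial ordering on the biases. They fit qualities and biases by regularized least squares and select the regularization by cross-validation. Their main theorem shows that this selection behaves correctly in two extremal cases, no noise and no bias. It is asymptotic, holds for a fixed number of courses, and covers certain group orderings and total orderings. They leave open both the error rates and the case where bias and noise occur together. This paper addresses both questions.

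### 1.1 Our contributions

We keep their model: the noise is Gaussian, and the biases are Gaussian values arranged along a uniformly random total ordering compatible with the outcomes. Both variances are unknown, and class sizes lie between $n$ and $2n$.

We propose an estimator and bound its risk for every partial ordering, sample size and pair of variances (Theorem 1). The bound depends on four explicit functionals of the ordering. For a fixed number $d$ of courses, it is the minimax rate of that ordering (Theorem 3). For $n$ at least polylogarithmic in $d$, we find the worst-case rate over orderings and class sizes, including its logarithmic factors (Theorem 4). In particular, for fixed $d$ one estimator is consistent under every ordering and every mixture of bias and noise.

The main step is a statement about partial orderings (Theorem 2). If an ordering biases the sample means of large classes, then it also changes one of the first three moments of the ratings centered within courses.

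### 1.2 Related work

The closest work is that of Wang et al. (2024), and we know of no earlier rate for their model with both bias and noise. Kitch and Shah (2026) combine isotonic regression with cross-validation for a different target, the preference function of evaluators. Results on partially linear isotonic regression (Huang, 2002; Cheng, 2009) assume a random design and do not cover outcomes that separate the courses.

One special case is classical. If all students of one course outrank all students of a second, the errors are approximately half-normal plus normal, as in stochastic frontier analysis. There, Olson, Schmidt and Waldman (1980) correct the intercept using the third moment of the residuals. The associated $n^{-1/6}$ estimation rate is also known (Rotnitzky et al., 2000; Hallin and Ley, 2014). Our cubic statistic extends that correction, and our quadratic statistic is a variance-component estimator in the style of Rao (1971). What is new is that no ordering requires further moments for the rates above, together with the rates themselves.

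Our proofs use the geometry of the order polytope (Stanley, 1986). Log-concavity, positive association and conditioning on all but one coordinate are established tools there; see Aires and Kahn (2025) and Aires (2026). The lower bounds use the integrated Bochner identity (Bakry, Gentil and Ledoux, 2014) and differentiate a posterior covariance, as in stochastic localization (Eldan, 2013).

## 2 Problem formulation

As in the full version of Wang et al., $d$ counts courses and $n$ counts students; their talk interchanges these letters. There are $d\ge2$ courses. Course $i$ has $n_i\in[n,2n]$ students, and $N=\sum_i n_i$. We call the students *elements*, and we are given a strict partial ordering $\prec$ on them. The vector of ratings is
$$Y=x^*+\sigma\xi+\eta Z\in\mathbb R^N .$$
The quality vector $x^*$ is constant on each course. The noise $Z$ is standard Gaussian and independent of $\xi$. To generate $\xi$, draw $N$ independent standard Gaussians and assign them in increasing order along a uniformly random linear extension of $\prec$. Equivalently, $\xi$ is a standard Gaussian vector conditioned on the cone
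$$\{u:u_a\le u_b\text{ whenever }a\prec b\}.$$
The parameters $x^*$, $\sigma\ge0$ and $\eta\ge0$ are unknown.

**Goal.** The risk of an estimator is $\mathbb E\|\hat x-x^*\|^2/N$. For equal class sizes, this is the mean squared error per course. For $\tau>0$ and $\rho\in[0,1]$, let
$$\Theta(\rho,\tau)=\{(x^*,\sigma,\eta):\ \sigma^2+\eta^2\le\tau^2,\ \sigma^2\ge\rho\tau^2\}.$$
Let $\mathfrak M(\rho,\tau)$ be the minimax risk over this class for the given ordering. The choice $\rho=0$ allows every mixture of bias and noise.

We write $L=\log(2d)$. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal unless a subscript says otherwise. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

## 3 Proposed estimator

Let $P$ be the orthogonal projection that averages within courses, and let $Q=I-P$. Put
$$\mu=\mathbb E\xi,\qquad \Sigma=\operatorname{Cov}\xi,\qquad s=\|P\mu\|^2/N\le1 .$$
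These quantities do not involve the unknown parameters. The sample mean $PY$ has bias $\sigma P\mu$, so we estimate $\sigma$ and subtract.

### 3.1 Three statistics

Let $R$ be the orthogonal projection onto the vectors in the range of $Q$ that are orthogonal to $\mu$. Let $v=\operatorname{tr}(R\Sigma)/\operatorname{tr}R$, with $v=0$ if $R=0$. Define
$$M=R(\Sigma-vI)R,\qquad \gamma_a=\mathbb E(R\xi)_a^3,$$
and set
$$\begin{aligned}
T_1&=\langle Q\mu,Y\rangle, & T_2&=Y^\top MY, & T_3&=\textstyle\sum_a\gamma_a(RY)_a^3,\\
A_1&=\|Q\mu\|^2, & A_2&=\|M\|_F^2, & A_3&=\|\gamma\|^2 .
\end{aligned}$$
No $T_k$ depends on $x^*$. Since $R\mu=0$ and $\operatorname{tr}M=0$, at every noise level we have
$$\mathbb ET_k=\sigma^kA_k,\qquad k=1,2,3.\tag{1}$$

### 3.2 Combining the statistics

Which statistic is best depends on the unknown variances. We compare the three on a common scale through
$$\Delta(t)=\max_{k:A_k>0}\left(\frac{|T_k-A_kt^k|}{\sqrt{A_k}}\right)^{1/k}.$$
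If $A_1+A_2+A_3<1$, set $\hat\sigma=0$. Otherwise, let $\hat\sigma$ be the smallest minimizer of $\Delta$ on $[0,\infty)$. The estimator is
$$\hat x=PY-\hat\sigma P\mu .$$
It uses neither $\rho$ nor $\tau$.

## 4 Theoretical guarantees

All proofs not given here are in the appendices.

### 4.1 A risk bound for every ordering

Define
$$J(t)=A_1t+A_2t^2+A_3t^3,\qquad r(\rho)=\frac1n+s\max_{\rho\le t\le1}\frac{t}{1+J(t)} .$$

**Theorem 1.** *For every $d\ge2$, $n\ge1$, partial ordering, $\rho\in[0,1]$ and $\tau>0$, the risk of $\hat x$ on $\Theta(\rho,\tau)$ is at most $C\tau^2r(\rho)$.*

This bound would be useless if $s$ could be large while all three $A_k$ were small. The next theorem rules that out when
$$n\ge C_0L^{C_0},\tag{2}$$
where $C_0$ is a sufficiently large universal constant that we have not optimized.

**Theorem 2.** *There is a universal $c_0>0$ such that, under (2), every partial ordering satisfies at least one of*
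$$\text{(i) }A_1\ge c_0sn/L,\qquad\text{(ii) }A_2\ge c_0n/L^2,\qquad\text{(iii) }A_3\ge c_0N/L^4 .$$

### 4.2 Minimax optimality

**Theorem 3 (each ordering).** *For every $d\ge2$ there is $c_d>0$ such that, for every $n\ge1$, partial ordering, $\rho\in[0,1/2]$ and $\tau>0$,*
$$c_d\,\tau^2r(\rho)\le\mathfrak M(\rho,\tau)\le C\tau^2r(\rho).$$

**Theorem 4 (worst case).** *Assume (2), and let $\rho\in[0,1/2]$. With the maximum taken over partial orderings and class sizes in $[n,2n]$,*
$$\max\frac{\mathfrak M(\rho,\tau)}{\tau^2}\asymp
\min\left\{\frac L{\sqrt n},\frac{L^2}{n\rho}\right\}
+\min\left\{\Big(\frac{L^4}{dn}\Big)^{1/3},\frac{L^4}{dn\rho^2}\right\},$$
*where $1/0=\infty$. The estimator $\hat x$ attains this rate simultaneously for all such $\rho$ and all $\tau$.*

For fixed $d$, the worst-case rate is therefore $1/n$ when $\rho$ is a positive constant, and $n^{-1/3}$ when $\rho=0$. The slow rate comes from instances that have both bias and noise.

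In a *group ordering*, the elements are partitioned into ranked groups, such as letter grades, and $a\prec b$ exactly when $a$ is in a lower group.

**Corollary 5.** *Let $x^*,\sigma,\eta$ be arbitrary.*

*(a) Under every partial ordering, the risk of $\hat x$ is at most $C_d(\sigma^2+\eta^2)n^{-1/3}$.*

*(b) Under a group ordering in which one group contains at least a fraction $f>0$ of every course, the risk is at most $C(\sigma^2+\eta^2)\big(1/n+1/(fN)\big)$.*

*Proof.* Part (a) follows from Theorem 4 when (2) holds, and from $r\le2$ otherwise. For (b), $\mu$ takes a single value $\bar\mu$ on the common group. The course averages $m_i$ of $\mu$ satisfy $\sum_in_im_i=0$. Hence $A_1\ge f\sum_in_i(\bar\mu-m_i)^2\ge fsN$, and Theorem 1 applies. ∎

### 4.3 Computation

**Proposition 6.** *Compute the quantities of Section 3 from the empirical law of $N^C$ independent copies of $\xi$, for a sufficiently large $C$. The resulting randomized estimator also satisfies Theorem 1.*

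A uniform linear extension can be sampled exactly in expected time $O(N^3\log N)$ (Huber, 2006). The function $\Delta^6$ is piecewise polynomial, with bounded degree and a bounded number of pieces. The estimator thus needs polynomially many operations in expectation, followed by a univariate minimization of constant size.

## 5 Discussion

In the Gaussian model, three moments give the minimax rate of each ordering for fixed $d$, and the worst-case rate under (2). These guarantees concern a new estimator and do not analyze cross-validation. The estimator relies on the Gaussian shape of the bias and on the uniform choice of linear extension.

Two questions remain. One is whether $c_d$ in Theorem 3 can be made universal. The other is the exact worst case for equal class sizes. Our upper bound and the first term of our lower bound cover equal sizes, but the construction for the second term generally uses unequal ones.

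## Appendix A. Preliminaries

### A.1 Standard facts

Call a law *strongly log-concave* if it has a log-concave density relative to the standard Gaussian. The law of $\xi$ has this property, which is preserved by translations and orthogonal projections.

**(F1)** A strongly log-concave law is a 1-Lipschitz image of the standard Gaussian (Caffarelli, 2000). Any $\tau$-Lipschitz image $X$ of a standard Gaussian has $\tau$-sub-Gaussian centered coordinates. It also satisfies the Poincaré and Maurey–Pisier inequalities (Pisier, 1986):
$$\operatorname{Var}f(X)\le\tau^2\mathbb E\|\nabla f(X)\|^2,\qquad
\|f(X)-\mathbb Ef(X)\|_{L^p}\lesssim_p\tau\big\|\,\|\nabla f(X)\|\,\big\|_{L^p}.$$
This applies to $\Xi=\sigma\xi+\eta Z$ when $\sigma^2+\eta^2\le\tau^2$. It also gives $0\preceq\Sigma\preceq I$, so $v\in[0,1]$.

**(F2)** Let $g$ be a centered log-concave density on $\mathbb R$ with variance $V$. Then $g(0)\asymp V^{-1/2}$ and $g(y)\lesssim V^{-1/2}e^{-c|y|/\sqrt V}$. Each side of zero has mass at least $1/e$. The survival function is log-concave, and each endpoint of the support is at least $\sqrt V$ from zero (Lovász and Vempala, 2007; Barlow and Proschan, 1975).

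**(F3)** Under a log-supermodular density, increasing functions are nonnegatively correlated (Karlin and Rinott, 1980). This applies to $\xi$ because the cone is a sublattice. In particular, $\Sigma$ has nonnegative entries.

Write $v_a=\Sigma_{aa}$. The marginals of $\xi$ average to the standard Gaussian, so
$$\sum_a\mu_a=0,\qquad\sum_a(1-v_a)=\|\mu\|^2,\qquad\sum_a\mu_a^4\le3N.\tag{3}$$
The cone is invariant under adding multiples of $\mathbf 1$. The component of $\xi$ along $\mathbf 1$ is therefore standard Gaussian and independent of the rest, which gives $\Sigma\mathbf 1=\mathbf 1$.

### A.2 Truncated Gaussians

**Lemma 7.** *Let $m,V,\kappa$ be the mean, variance and third central moment of a standard Gaussian truncated to a possibly unbounded interval $[\alpha,\beta]$.*

*(a) The derivatives $\partial_\alpha m$ and $\partial_\beta m$ are nonnegative and sum to $1-V$. Moreover, $|m|\sqrt V\le1-V$, and $V$ is $C$-Lipschitz in each finite endpoint.*

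*(b) There is $\varepsilon_0>0$ such that $(1+|m|)\sqrt V\le\varepsilon_0$ implies $\beta-\alpha\lesssim\sqrt V$.*

*(c) We have $|m|V^2\lesssim|\kappa|\lesssim(1+|m|)V^2$.*

*Proof.* Put $A=m-\alpha$ and $B=\beta-m$. Both are at least $\sqrt V$. The centered density is $g(y)=g(0)e^{-my-y^2/2}$ on $[-A,B]$. Let $p=g(-A)$ and $q=g(B)$, and read terms at infinite endpoints as zero.

(a) Integration by parts gives $m=p-q$ and $1-V=pA+qB\ge\sqrt V(p+q)$. Differentiation gives $\partial_\alpha m=pA$ and $\partial_\beta m=qB$. It also gives $\partial_\alpha V=-p(A^2-V)$ and $\partial_\beta V=q(B^2-V)$, which are bounded by (F2).

(b) On the part of the support where $|y|\le\sqrt V/\varepsilon_0$, we have $g\ge e^{-3/2}g(0)\gtrsim V^{-1/2}$. That part has length at most $C\sqrt V$. If $\varepsilon_0<1/C$, it is the entire support.

(c) If $m=0$, the interval is symmetric and $\kappa=0$. Otherwise assume $m>0$, by reflection. For $y>0$ put $h(y)=g(y)-g(-y)$. This function is negative on $(0,\min(A,B))$, and $\int_0^\infty yh=0$. Hence $A<B$, and $h\ge0$ beyond $A$. On $(0,\sqrt V)$ we have $|h(y)|=2g(0)e^{-y^2/2}\sinh(my)\gtrsim my/\sqrt V$. Therefore
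$$\kappa=\int_0^\infty y(y^2-A^2)h\ \ge\int_0^{\sqrt V}y(V-y^2)|h|\ \gtrsim mV^2 .$$
On $(0,A)$ we also have $|h(y)|\le2my\,g(-y)$, so
$$\kappa\le B^2\int_A^Byh=B^2\int_0^Ay|h|\le2mVB^2 .$$
This proves the upper bound when (b) applies. Otherwise, (F2) gives $|\kappa|\lesssim V^{3/2}\lesssim(1+|m|)V^2$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 6

### B.1 Proof of Theorem 1

Regard $T_k$ as a function of $\Xi$. The three gradients are
$$Q\mu,\qquad 2M\Xi,\qquad 3R\big(\gamma_a(R\Xi)_a^2\big)_a .$$
Since $R\Xi$ is centered, (F1) bounds the $L^p$ norms of $\|M\Xi\|$ and $(R\Xi)_a$ by $C_p\tau\sqrt{A_2}$ and $C_p\tau$, respectively. A second application of (F1), together with (1), gives
$$\|T_k-\sigma^kA_k\|_{L^{6/k}}\lesssim\tau^k\sqrt{A_k}.$$
Thus $\mathbb E\Delta(\sigma)^6\lesssim\tau^6$.

Put $t=\sigma^2/\tau^2\in[\rho,1]$ and $H=\max_{\rho\le u\le1}u/(1+J(u))$. We claim that $\mathbb E(\hat\sigma-\sigma)^2\lesssim\tau^2H$. If $J(1)<1$, then $\hat\sigma=0$ and $t\le2H$, as required.

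Otherwise $\Delta(\hat\sigma)\le\Delta(\sigma)$, so $\sqrt{A_k}\,|\hat\sigma^k-\sigma^k|\le2\Delta(\sigma)^k$ for every $k$. The difference $|\hat\sigma^k-\sigma^k|$ is at least $|\hat\sigma-\sigma|^k$ and at least $\sigma^{k-1}|\hat\sigma-\sigma|$. Hence
$$\mathbb E(\hat\sigma-\sigma)^2\lesssim\tau^2\min\big\{A_k^{-1/k},\,(A_kt^{k-1})^{-1}\big\}\quad\text{for each }k.$$
If $J(t)\ge1$, choose $k$ with $A_kt^k\ge J(t)/3$. The second entry is then at most $6H$. If $J(t)<1$, take $u\in(t,1]$ with $J(u)=1$, and choose $k$ with $A_ku^k\ge1/3$. The first entry is then at most $3u\le6H$. This proves the claim.

Finally,
$$\hat x-x^*=P(\Xi-\sigma\mu)+(\sigma-\hat\sigma)P\mu ,$$
and the first term has expected squared norm at most $\tau^2d\le\tau^2N/n$. ∎

### B.2 Proof of Proposition 6

Mark empirical quantities with a tilde. By Chebyshev's inequality, with probability at least $1-N^{-10}$, all empirical mixed moments of order at most three are within $N^{-10}$ of their true values. Condition on such a sample.

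Identity (1) is exact under the empirical law. Under the true law it therefore holds with error $O(\tau^k\tilde A_k^{1/2})$. The gradient bounds persist because $\|\tilde R\mu\|\le\|\mu-\tilde\mu\|\le1$. The preceding proof thus applies with $\tilde s$ and $\tilde J$, and the extra error $\sigma P(\mu-\tilde\mu)$ contributes $O(\tau^2/N)$.

We have $\tilde s\le2s+1/N$, and we claim that $1+\tilde A_k\asymp1+A_k$. This is immediate for $k=1$. Each of $R$ and $\tilde R$ has the form $Q-ee^\top$, with $e$ zero or a unit vector. Replacing such a projection by $Q$ changes $\min_u\|R(\Sigma-uI)R\|_F$ by $O(1)$. By (F1), it changes $\mathbb E(R(\xi-\mu))_a^3$ by $O(|e_a|)$. Replacing true moments by empirical ones also changes the resulting norms by $O(1)$. This proves the claim, so $1+\tilde J\asymp1+J$ on $[0,1]$.

For any sample, $\Delta(0)\le\|Q\Xi\|$, and hence $\hat\sigma\lesssim\|\Xi\|$. The loss therefore has $L^2$ norm $O(\tau^2N)$. By Cauchy–Schwarz, the exceptional samples contribute $O(\tau^2/N)$. ∎

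## Appendix C. Proof of Theorem 2

The argument shows that if $A_1$ and $A_2$ are small, then many coordinates resemble truncated Gaussians that are off center and not too narrow. By Lemma 7, such coordinates are skewed.

### C.1 Coordinates with variance near one

**Lemma 8.** *Let $\delta_0=1/288$. If $v_a\ge1-\delta_0$, then $\mu_a^2\le(1-v_a)/2$.*

*Proof.* Given the other coordinates, $\xi_a$ is a Gaussian truncated to $[\max_{b\prec a}\xi_b,\ \min_{b\succ a}\xi_b]$. Let $m$ and $V$ be its conditional mean and variance. Put $\delta=1-v_a$ and $w=\operatorname{Var}m=\operatorname{Cov}(\xi_a,m)$. Then $\mathbb E(1-V)=\delta+w$.

The function $m$ does not depend on $\xi_a$, and $\|\nabla m\|\le1-V\le1$ by Lemma 7(a). The Poincaré inequality for $\xi_a+m$ gives
$$1-\delta+3w\le1+\delta+w,$$
so $w\le\delta$. Lemma 7(a) also gives $\min(|m|,1)\le2(1-V)$, whence $\mathbb E\min(|m|,1)\le4\delta$. By Cauchy–Schwarz,
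$$|\mu_a|\le4\delta+(\mathbb Em^2)^{1/2}\,\mathbb P(|m|>1)^{1/2}\le4\delta+2\sqrt\delta\,(|\mu_a|+\sqrt\delta).$$
Thus $|\mu_a|\le12\delta$, and $\mu_a^2\le144\delta^2\le\delta/2$. ∎

### C.2 Weakly correlated coordinates

**Lemma 9.** *Fix $B>0$, and let $K$ be an integer that is sufficiently large in terms of $B$. Suppose that $\sum_{a\ne b}\Sigma_{ab}^2\le NK^{-25}$. Then all but $5N/K$ elements $a$ have the following property. If $|\mu_a|\le B$ and $v_a\ge K^{-1/2}$, then the mean, variance and third central moment of $\xi_a$ are within $O_B(K^{-1/8})$ of those of some truncated standard Gaussian.*

*Proof.* Cut $\mathbb R$ at points $-\infty=y_0<\dots<y_K=\infty$ into cells of Gaussian mass $1/K$. Every cell has length at least $1/K$. Let $p_a(j)=\mathbb P(y_{j-1}<\xi_a\le y_j)$.

*Step 1: down-sets.* Let $\mathcal D$ be a set closed under taking predecessors. We show that
$$\textstyle\sum_{a\in\mathcal D}p_a(j)\ \text{ is nonincreasing in }j.\tag{4}$$
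Let $\pi_k$ be the probability that the element of rank $k$ belongs to $\mathcal D$. If rank $k+1$ belongs to $\mathcal D$ and rank $k$ does not, the two elements are incomparable and can be swapped. This injection gives $\pi_{k+1}\le\pi_k$. Ranks are independent of order statistics, so the densities of $\Phi(\xi_a)$ for $a\in\mathcal D$ sum at $u$ to $N\,\mathbb E\,\pi_{1+\mathrm{Bin}(N-1,u)}$. This is nonincreasing in $u$, which proves (4).

*Step 2: comparable pairs.* Let $b\prec a$. In Hoeffding's formula
$$\Sigma_{ab}=\iint\operatorname{Cov}(\mathbf 1\{\xi_a>y\},\mathbf 1\{\xi_b>y'\})\,dy\,dy',$$
the integrand is nonnegative by (F3). For $y<y'$ it equals $\mathbb P(\xi_a\le y)\mathbb P(\xi_b>y')$. Integrating over $y_{j-2}<y<y'<y_{j-1}$ gives, for $j\ge3$,
$$\Sigma_{ab}\ge\tfrac12K^{-2}\,\mathbb P(\xi_a\le y_{j-2})\,\mathbb P(\xi_b>y_{j-1}).\tag{5}$$

*Step 3: flatness.* Call $a$ *good* if $\Sigma_{ab}<K^{-12}/2$ for all $b\ne a$. At most $4N/K$ elements are not good. Let $f_a$ and $l_a$ be the first and last cells with $p_a(j)\ge K^{-5}$. Call $f_a+2,\dots,l_a-2$ the *inner cells* of $a$.

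Fix $j<j'$, and define
$$\mathcal D=\{b:\mathbb P(\xi_b>y_{j-1})<K^{-5}\},\qquad
\mathcal S=\{a\text{ good}:f_a\le j-2,\ p_a(j')>p_a(j)\}.$$
The set $\mathcal D$ is a down-set. By (5), it contains every predecessor of every element of $\mathcal S$. Applying (4) to the down-set $\mathcal D\cup\mathcal S$ gives
$$\sum_{a\in\mathcal S}\big(p_a(j')-p_a(j)\big)\le\sum_{b\in\mathcal D}p_b(j)\le NK^{-5}.$$
Reversing the ordering gives the same bound for the decreases from $j$ to $j'$ among good elements with $l_a\ge j'+2$. Now sum over the pairs $j<j'$. The oscillations of $p_a$ on the inner cells, summed over good $a$, are at most $NK^{-3}$. Hence all but $N/K$ good elements have oscillation at most $K^{-2}$.

*Step 4: moments.* Take such an element with $|\mu_a|\le B$ and $v_a\ge K^{-1/2}$, and put $T=\sqrt{\log K}$. In this step constants may depend on $B$.

By (F1), $\mathbb P(|\xi_a|>T)\lesssim K^{-1/4}$. By (F2), the density of $\xi_a$ is $O(K^{1/4})$. Each cell meets $[-T,T]$ in length $O(K^{-1/2})$, so $p_a(j)\lesssim K^{-1/4}$ for all $j$. The cells that are not inner therefore carry total mass $O(K^{-1/4})$. In particular, inner cells exist, and $p_a$ is within $O(K^{-1/4})$ in total variation of the uniform law on them.

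Let $\zeta$ be a Gaussian truncated to the union of the inner cells. Couple $\zeta$ and $\xi_a$ to share a cell with probability $1-O(K^{-1/4})$. Since $\varphi\ge K^{-3/4}$ on $[-T-1,T+1]$, every cell that meets $[-T,T]$ has length at most $K^{-1/4}$. Thus
$$\mathbb P(|\xi_a-\zeta|>K^{-1/4})\lesssim K^{-1/4}.$$
Both variables are 1-sub-Gaussian about their means, and the coupling forces $|\mathbb E\zeta|\lesssim1$. Their sixth moments are therefore bounded. By Cauchy–Schwarz, their first three moments differ by $O(K^{-1/8})$. ∎

### C.3 Completing the proof

Let $G=\Sigma-vI$, so that $\|G\|_{\rm op}\le1$. Compressing a matrix of operator norm at most one to a subspace of codimension $k$ lowers its squared Frobenius norm by at most $2k$. Hence
$$\sum_{a\ne b}\Sigma_{ab}^2\le A_2+2(d+1),\qquad\|QGQ\|_F^2\le A_2+2.\tag{6}$$
Since $\Sigma$ is nonnegative with unit row sums, the entries of $PG$ and $PGP$ are at most $1/n$ in absolute value. Thus $(QGQ)_{aa}$ is within $3/n$ of $v_a-v$, and
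$$\#\{a:|v_a-v|>h\}\le4(A_2+2)/h^2\qquad\text{for }h\ge6/n.\tag{7}$$

Suppose that (i) and (ii) fail. We choose $c_0$ small after the constants below, and then choose $C_0$ large. In particular, $A_1<c_0n/L$ and $A_2+2\le2c_0n/L^2$.

*Step 1: many means are of order one.* Suppose that $\|\mu\|^2\le\delta_0N/8$. By (3), at least $N/2\ge n$ elements have $v_a\ge1-\delta_0/4$. By (7), the set $\mathcal E=\{a:|v_a-v|>\delta_0/4\}$ has at most $n/8$ elements. Hence $v_a\ge1-\delta_0$ outside $\mathcal E$. Lemma 8 and (3) then give $\sum_{a\notin\mathcal E}\mu_a^2\le\|\mu\|^2/2$. Since $\mathcal E$ contains at most an eighth of any course,
$$\tfrac12\|\mu\|^2\le\sum_{a\in\mathcal E}\mu_a^2\le2A_1+\tfrac14\|P\mu\|^2 .$$
This yields $A_1\ge sN/8$, contradicting the failure of (i).

So $\|\mu\|^2>\delta_0N/8$. By the fourth-moment bound in (3), there is a universal $c_1>0$ such that at least $c_1N$ elements satisfy $c_1\le|\mu_a|\le1/c_1$.

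*Step 2: $v\gtrsim1/L$.* Define $t$ by $1-\Phi(t)=n/(8N)$. Then $t>1$ and $t^2\asymp L$. Put $t_j=t+j/t$. Every course average of $\mu$ is at most
$$t+\frac Nn\,\mathbb E(Z_1-t)_+\le t+\frac1{8t}.$$
Hence at most $t^2A_1$ elements have $\mu_a>t_2$. Gaussian tail estimates give
$$\sum_a\mathbb P(\xi_a>t_3)\ge c_2n,\qquad\sum_a\mathbb P(\xi_a>t_2)\le n .$$
Set $\theta=c_2/(2e)$, and suppose that $\mu_a\le t_2$ and $v_a\le\theta/t^2$. By (F2) and Chebyshev's inequality,
$$\frac{\mathbb P(\xi_a>t_3)}{\mathbb P(\xi_a>t_2)}\le\frac{\mathbb P(\xi_a>\mu_a+1/t)}{\mathbb P(\xi_a>\mu_a)}\le e\theta .$$
Such elements contribute at most $c_2n/2$ to the first sum. Therefore at least $c_2n/2-t^2A_1\ge c_2n/4$ elements have $v_a>\theta/t^2$. For $h=\theta/(2t^2)$, the right side of (7) is $O(c_0n)$, which is less than $c_2n/4$. Hence $v\ge\theta/(2t^2)$.

*Step 3: skewness.* By (7) with $h=v/2$, all but $c_1N/4$ elements have $v_a\gtrsim1/L$. Let $K=\lceil C_1L^{16}\rceil$ for a large universal $C_1$. By (6),
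$$\frac1N\sum_{a\ne b}\Sigma_{ab}^2\le\frac{c_0}d+\frac3n\le K^{-25}.$$
The last inequality holds for small $c_0$ and large $C_0$, because $\sup_dL^{400}/d<\infty$.

Apply Lemma 9 with $B=1/c_1$. Its error is $O(C_1^{-1/8}L^{-2})$. For large $C_1$, Lemma 7(c) then shows that at least $c_1N/2$ elements satisfy
$$|\mathbb E(\xi_a-\mu_a)^3|\gtrsim L^{-2}.$$

Finally, $R\xi=(\xi-\mu)-(I-R)(\xi-\mu)$. By (F1) and Hölder's inequality,
$$|\gamma_a-\mathbb E(\xi_a-\mu_a)^3|\lesssim\sqrt{1-R_{aa}} .$$
The squares of these errors sum to $O(d+1)=O(N/n)$. Thus $\sqrt{A_3}\ge c\sqrt N/L^2-C\sqrt{N/n}$, and (2) gives (iii). ∎

## Appendix D. Proofs of Theorems 3 and 4

In this appendix $v$ denotes any number in $[0,1]$. We vary the parameters along the curve
$$\eta^2=1-v\sigma^2,\qquad0<\sigma\le2,\qquad\eta^2\ge1/6 ,\tag{8}$$
and write $\mathcal I(\sigma)$ for Fisher information along it.

### D.1 A bound on Fisher information

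**Lemma 10.** *Let $X\in\mathbb R^D$ be strongly log-concave or constant, and observe $W=\sigma X+\eta Z$ along (8). Then*
$$\sigma^2\mathcal I(\sigma)\lesssim\sigma^2\|\mathbb EX\|^2+\sigma^4\|\operatorname{Cov}X-vI\|_F^2+\sigma^6D .$$
*If $D=1$ and $X$ has variance $V$ and third central moment $\kappa$, the last term can be replaced by $\sigma^6(\kappa^2+V^4+v^4)$.*

*Proof.* Let $p$ be the density of $W$, and put $u(w)=\log p(w)+\|w\|^2/2$. The characteristic function of $W$ has the form $\chi(\sigma k)e^{-\|k\|^2/2}$, with $\chi$ independent of $\sigma$. Differentiating gives
$$\sigma\,\partial_\sigma p=-\nabla\cdot(\nabla p+wp)=-\nabla\cdot(p\nabla u).$$
Let $m(w)$, $\Gamma(w)$ and $\kappa_j(w)$ be the mean, covariance and $j$-th cumulant of $X$ given $W=w$. Differentiation in $w$ sends each cumulant to $\sigma/\eta^2$ times the next. The posterior is strongly log-concave or constant, so each cumulant of order at least two is bounded in $w$. Also,
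$$-\nabla^2\log p=\eta^{-2}I-\sigma^2\eta^{-4}\Gamma\preceq6I,\qquad
\nabla^2u=\sigma^2\eta^{-4}(\Gamma-vI+v^2\sigma^2I).$$
These bounds and the sub-Gaussian tails of $p$ justify integrating by parts twice:
$$\sigma^2\mathcal I=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\big[\nabla u^\top(-\nabla^2\log p)\nabla u\big].$$
We have $\mathbb E\nabla u=\sigma\mathbb EX$, and $W$ has Poincaré constant at most 5. Applying the Poincaré inequality to the coordinates of $\nabla u$ gives
$$\sigma^2\mathcal I\lesssim\sigma^2\|\mathbb EX\|^2+\sigma^4\|\operatorname{Cov}X-vI\|_F^2+\sigma^8v^4D+\sigma^4\,\mathbb E\|\Gamma(W)-\operatorname{Cov}X\|_F^2 .$$
By the law of total covariance, the last expectation equals
$$\mathbb E\|\Gamma(W)-\mathbb E\Gamma(W)\|_F^2+\|\operatorname{Cov}m(W)\|_F^2.\tag{9}$$

Let $X'$ have the centered posterior law, and let $A$ be symmetric with $\|A\|_F=1$. The Poincaré inequality gives $\operatorname{Var}(X'^\top AX')\le4$, so $|\mathbb E[X'_i\,X'^\top AX']|\le2$ for each $i$. Thus $\|\kappa_3(w)\|_F^2\le4D$. The Poincaré inequality for $W$ now bounds the first term of (9) by $C\sigma^2D$. Since $\Gamma\preceq I$, it also gives $\operatorname{Cov}m(W)\preceq C\sigma^2I$. This proves the first assertion.

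Now let $D=1$. Conditional Jensen and (F2) give $\|m(W)-\mathbb EX\|_{L^4}\lesssim\sqrt V$, and $\|\kappa_j(W)\|_{L^2}\lesssim V^{j/2}$ for $j=2,3,4$. By the Poincaré inequality,
$$\operatorname{Var}m(W)\lesssim\sigma^2V^2,\qquad
\operatorname{Var}\Gamma(W)\lesssim\sigma^2\,\mathbb E\kappa_3(W)^2,\qquad
\operatorname{Var}\kappa_3(W)\lesssim V^4 .$$
In the identity
$$\kappa=\mathbb E\kappa_3(W)+3\operatorname{Cov}(m(W),\Gamma(W))+\mathbb E(m(W)-\mathbb EX)^3,$$
the last two terms are $O(V^2)$ by Cauchy–Schwarz. Hence $\mathbb E\kappa_3(W)^2\lesssim\kappa^2+V^4$, and (9) is $O(\sigma^2(\kappa^2+V^4))$. ∎

### D.2 From information to risk

**Lemma 11.** *Let $F$ be a polynomial of degree at most three, with nonnegative coefficients and $F(0)=1$. Suppose that, for some $v$, the information in $QY$ satisfies $\sigma^2\mathcal I(\sigma)\lesssim F(\sigma^2)$ along (8). Then, for $\rho\le1/2$,*
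$$\mathfrak M(\rho,\tau)\gtrsim\tau^2\Big(\frac1n+s\max_{\rho\le t\le1}\frac t{F(t)}\Big).$$

*Proof.* Restricting to $t\le1/2$ loses at most a factor of two. Fix $t\in[\rho,1/2]$ with $t>0$. The ratio $\mathfrak M/\tau^2$ does not depend on $\tau$, so take $\tau^{-2}=1/4+vt$. For $\sigma^2/\tau^2\in[t,5t/4]$, the choice $\eta^2=1-v\sigma^2$ gives $\eta^2/\tau^2\in[1/8,1/4]$. These parameters satisfy (8) and belong to $\Theta(\rho,\tau)$. Revealing $\xi$ leaves a Gaussian location problem, so
$$\mathfrak M\ge\eta^2d/N\ge\tau^2/(16n).\tag{10}$$

Let $\sigma_0=\tau\sqrt t$ and $\sigma_1=\sigma_0(1+c/\sqrt{F(t)})$. For small $c$, the two laws of $QY$ have total variation distance at most $\frac12\int_{\sigma_0}^{\sigma_1}\sqrt{\mathcal I}\le\frac12$.

Give $x^*$ the prior $\mathcal N(0,\lambda^2P)$. As $\lambda\to\infty$, the total variation distance between $(PY,QY)=(x^*+P\Xi,Q\Xi)$ and $(x^*,Q\Xi)$ tends to zero. The two laws of $Y$ are therefore at distance at most $1/2+o(1)$.

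For any estimator $\check x$, put $g=PY-\check x$. Under hypothesis $j\in\{0,1\}$,
$$g-\sigma_jP\mu=(x^*-\check x)+P(\Xi-\sigma_j\mu).$$
Le Cam's two-point bound gives
$$\frac1N\sum_{j=0}^1\mathbb E_j\|g-\sigma_jP\mu\|^2\ge\big(\tfrac14-o(1)\big)s(\sigma_1-\sigma_0)^2 .$$
Hence $4\mathfrak M+4\tau^2/n\ge s(\sigma_1-\sigma_0)^2/4$. Combining this with (10) proves the lemma. ∎

### D.3 Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, apply Lemma 10 to $X=Q\xi$ on the range of $Q$, with $v$ as in Section 3. By (6), Lemma 11 applies with
$$F(t)=1+A_1t+A_2t^2+Nt^3 .$$
If (2) fails or alternative (i) of Theorem 2 holds, then $r(\rho)\lesssim_d1/n$, and the term $1/n$ suffices. Otherwise (ii) or (iii) holds. In both cases $Nt^3\lesssim_dJ(t)$ on $[0,1]$, so $F\lesssim_d1+J$. ∎

### D.4 Proof of Theorem 4

For $A\ge1$ and $k\in\{2,3\}$,
$$\max_{\rho\le t\le1}\frac t{1+At^k}\asymp\min\big\{A^{-1/k},(A\rho^{k-1})^{-1}\big\}.\tag{11}$$

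**Upper bound.** Alternative (i) of Theorem 2 gives $r(\rho)\lesssim L/n$, which is dominated by the first term of the stated rate. Under (ii) or (iii), use $s\le1$ and (11). Theorem 1 then gives the bound.

**Stacked orderings.** For the lower bound we use group orderings whose $\ell$ groups, of sizes $N_1,\dots,N_\ell$, are unions of courses. By symmetry, $P\mu=\mu$. In both constructions below, some collection of top groups contains $k\in[N/3,N/2]$ elements. The $k$ largest of $N$ Gaussians have expected sum at least $k\,\mathbb E\max(Z_1,Z_2)$. Hence $s\gtrsim1$.

For each $j<\ell$, reveal the position and value $\beta_j$ of the largest coordinate of $\xi$ in group $j$. Put $\beta_0=-\infty$ and $\beta_\ell=\infty$. The law of the revealed data does not depend on the parameters. Conditionally on these data, the remaining coordinates are independent, and those in group $j$ are Gaussians truncated to $[\beta_{j-1},\beta_j]$. Denote their mean, variance and third central moment by $m_j,V_j,\kappa_j$.

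Set $X_a=\xi_a-m_j$ for $a$ in group $j$. Then $QY=Q(\sigma X+\eta Z)$. By data processing and conditional independence, the information in $QY$ is at most the expected sum of the one-dimensional bounds of Lemma 10. We bound the two kinds of coordinates separately.

The revealed coordinates are conditionally constant, and
$$\mathbb E\sum_{j<\ell}(\beta_j-m_j)^2\le\mathbb E(\beta_{\ell-1}-m_1)^2\lesssim\mathbb E\max_a\xi_a^2\lesssim\log N .$$
For the other coordinates, Lemma 7(c) gives
$$\kappa_j^2+V_j^4\lesssim(1+m_j^2)V_j^4\lesssim(1+m_j^2)v^4+(V_j-v)^2 .$$
The second step uses $m_j^2V_j\le1$ when $V_j>2v$. Jensen's inequality gives $\sum_jN_j\mathbb Em_j^2\le2N$. Altogether,
$$\sigma^2\mathcal I\lesssim\sigma^2\log N+\sigma^4\Big(\ell v^2+\sum_jN_j\,\mathbb E(V_j-v)^2\Big)+\sigma^6Nv^4.\tag{12}$$

**First construction: equal sizes.** Let each course have $n$ students and form its own group, and take $v=0$. For group $j$, put
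$$u=\Phi(\beta_{j-1}),\qquad u'=\Phi(\beta_j),\qquad q=\min(u',1-u).$$
By (F2), $\Phi(-|m_j|)\ge q/e$ and $\sqrt{V_j}\lesssim(u'-u)/\varphi(m_j)$. Mills' ratio then gives
$$\sqrt{V_j}\lesssim\frac{u'-u}{\psi(q)},\qquad\text{where }\psi(q)=q\sqrt{\log(e/q)}\text{ is increasing on }(0,1].$$
Let $k=\min(j,d+1-j)$. The beta moments of uniform order statistics give $\|u'-u\|_{L^8}\lesssim1/d$ and $\|1/q\|_{L^8}\lesssim d/k$. Since $1/\psi(q)\le\max\{1,k/(dq)\}/\psi(k/d)$, Hölder's inequality yields
$$\mathbb EV_j^2\lesssim k^{-4}\log^{-2}(ed/k).$$
Summing gives $\sum_j\mathbb EV_j^2\lesssim L^{-2}$. By (2), $\log N\lesssim\sqrt n/L$. Thus (12) verifies the hypothesis of Lemma 11 with $F(t)=1+nt^2/L^2$, and (11) gives the first term of the rate.

**Second construction: equal variances.** We first show that, for each $k\ge1$, the half-line $[0,\infty)$ can be cut into $k$ intervals on which the truncated Gaussians have a common variance $v$.

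Parametrize the partitions by the simplex of Gaussian masses, and assign variance zero to empty pieces. The variances are continuous on this simplex, because $V\le\min\{(\beta-\alpha)^2,m^{-2}\}$. Let $\mathcal C_j$ be the closed set on which piece $j$ has the largest variance. The largest variance is always attained by a nonempty piece. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $\mathcal C_j$ have a common point, which is the required partition.

Next we show that $v\asymp1/k$. Let $[w,\infty)$ be the last piece, so that $v\asymp1/(1+w^2)$. Every other piece has length at least $2\sqrt v$, which gives $k\lesssim1/v$. Conversely, a piece with left endpoint $\alpha$ has mean at most $\alpha+1$. By Lemma 7(b), every piece that starts in $[0,\varepsilon_0/\sqrt v-2]$ has length $O(\sqrt v)$. These pieces cover that interval, so $k\gtrsim1/v$; this conclusion is trivial when $v\ge(\varepsilon_0/4)^2$. It follows that $w^2\lesssim k$, and every piece has Gaussian mass at least $e^{-Ck}$.

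Reflect the partition about zero to obtain $\ell=2k$ intervals, with cut points $-\infty=w_0<\dots<w_\ell=\infty$. Choose $k$ and the groups as follows.

- Suppose that $d$ exceeds a large constant $d_0$. Take $k=\lfloor cL\rfloor\ge1$, with $c$ so small that all masses are at least $d^{-1/8}$. Let $N=2\lfloor3dn/4\rfloor$. Give the first $j$ groups a total of $\lfloor N\Phi(w_j)\rfloor$ elements and $\lfloor d\Phi(w_j)\rfloor$ courses. Each group has $(1+O(d^{-7/8}))\,3n/2$ elements per course, so it can be split into classes with sizes in $[n,2n]$.
- Suppose that $d\le d_0$. Take $k=1$ and two groups of $\lceil d/2\rceil n$ elements each. Split them as evenly as possible into $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ courses.

In both cases $v\asymp1/L$, and the top $k$ groups contain $N/2$ elements.

For $j<\ell$, the variable $U=\Phi(\beta_j)$ is a uniform order statistic with
$$\|U-\Phi(w_j)\|_{L^4}\lesssim N^{-1/2},\qquad\|1/\min(U,1-U)\|_{L^4}\lesssim d^{1/8}.$$
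Since $(\Phi^{-1})'(u)\lesssim1/\min(u,1-u)$, we obtain $\mathbb E(\beta_j-w_j)^2\lesssim d^{1/4}/N$. By Lemma 7(a), the same bound holds for $\mathbb E(V_j-v)^2$ in every group.

Put $\Lambda=(N/L^4)^{1/3}$. Condition (2) gives $\log N\lesssim\Lambda$ and $d^{1/4}\lesssim\Lambda^2$. Therefore (12) becomes
$$\sigma^2\mathcal I\lesssim\Lambda\sigma^2+\Lambda^2\sigma^4+\Lambda^3\sigma^6\lesssim1+\Lambda^3\sigma^6 .$$
Lemma 11 applies with $F(t)=1+Nt^3/L^4$, and (11) gives the second term of the rate. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
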